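# Sharp Reynolds-Number Scaling of the Structured Singular Value for Plane Couette Flow with Repeated Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the structured singular value (SSV) of plane Couette flow grows at large Reynolds number $Re$, for no-slip walls and a fixed periodic box. The convective nonlinearity is modeled by an uncertainty repeated on the three velocity components, and the flow is neither discretized nor replaced by a rank-one model. When the uncertainty is a complex full-block acting on each Fourier mode separately, as in current practice, the SSV is exactly $2Re/\pi$. This is the value for the heat equation, and a Squire theorem shows why lift-up does not contribute. When the uncertainty is advection by a real, bounded, divergence-free field, the SSV has order $Re^{7/6}(\log Re)^{1/2}$ for traveling fields and $Re^{4/3}$ for arbitrary unsteady fields. A full-block that may couple Fourier modes gives order $Re^{3/2}$. Hence the mode-by-mode SSV overestimates the margin against uncertain advection by an unbounded factor. The upper bound for unsteady fields also gives a small-gain theorem for the nonlinear equations.

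## 1 Introduction

This paper concerns the SSV [1] of the linearized Navier-Stokes equations (NSE) in feedback with an uncertain advecting velocity. Liu and Gayme [2] introduced this model for shear flows, using three independent full-blocks at each wavenumber. The same velocity advects all three components, so the blocks should be equal. Mushtaq et al. gave upper and lower bound algorithms for this repeated structure [3] and an exact formula for rank-one matrices [4], which they applied to a rank-one approximation of a channel flow. Frank-Shapir and Gluzman proposed the reciprocal of the SSV as a stability threshold on the disturbance amplitude [5]. They later treated a pointwise structure, and observed that these models produce energy artificially because the uncertainty is not divergence-free [6].

The flow results in [2–6] are numerical and treat one wavenumber at a time. They leave open what the SSV measures at large $Re$, and whether its reciprocal is a margin against an actual advecting field. We answer both questions for plane Couette flow with no-slip walls in a $2\pi\times2\pi$ periodic box. The main result, Theorem 4.1, gives the following values for all sufficiently large $Re$.

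| Uncertainty, repeated on the three components | SSV |
|---|---|
| Complex full-block on each Fourier mode | $=2Re/\pi$ |
| Real, divergence-free, traveling field | $\asymp Re^{7/6}(\log Re)^{1/2}$ |
| Real, divergence-free, unsteady field | $\asymp Re^{4/3}$ |
| Complex full-block on the whole box | $\asymp Re^{3/2}$ |

To our knowledge, none of these values was known. The two middle rows use the exact structure of advection, including the divergence constraint. Their lower bounds come from a feedback loop through different wavenumbers that reduces to a nearly rank-one problem.

The closest rigorous works are the resolvent estimates and transition thresholds in [7–9]. Our unweighted estimates are of the type proved there. We derive them again because we need a version weighted at the critical layer. As in [7], the walls are handled with Romanov's lemma on the Airy function [10]. The loop in our lower bounds is modeled on the streak-wave-roll cycle of Waleffe [11] and Hall and Sherwin [12].

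## 2 Background: Structured Singular Value

Let $\Omega=\mathbb T\times(-1,1)\times\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\nu=1/Re$. A perturbation $u$ of the base flow $ye_1$ satisfies
$$
\partial_tu+y\partial_xu+u_2e_1-\nu\nabla^2u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{y=\pm1}=0, \tag{1}
$$
with $u$ and $p$ periodic in $x$ and $z$. The NSE correspond to $f=-u\cdot\nabla u$. The uncertain model replaces this by
$$
f_j=\Delta_1\nabla u_j\quad(j=1,2,3),\qquad\text{i.e., }\ \Delta=I_3\otimes\Delta_1. \tag{2}
$$

A *neutral mode* is a nonzero solution $u=e^{i\omega t}\hat u(x-ct,y,z)$ with $\omega,c\in\mathbb R$ and $\hat u\in H_0^1(\Omega)$, where $\Delta_1$ acts on $\nabla\hat u_j$. Its existence replaces the matrix condition $\det(I-M\Delta)=0$. A *drift* is a real, bounded, divergence-free field $w$, acting by $f=-w\cdot\nabla u$. We consider four SSVs.

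1. **Fourier-wise full-block.** Take $u=e^{i(\omega t+kx+lz)}\hat u(y)$ and any bounded $\Delta_1:L^2(-1,1)^3\to L^2(-1,1)$. Let $1/\mu_{k,l}(\omega)$ be the infimum of $\|\Delta_1\|$ for which a nonzero solution exists. Then $\mu_F$ is the supremum of $\mu_{k,l}(\omega)$ over $(k,l)\in\mathbb Z^2$ and $\omega\in\mathbb R$. This is the structure in [3,4].
2. **Traveling drift.** $1/\mu_T$ is the infimum of $\|w\|_\infty$ over drifts $w(x-ct,y,z)$, with any $c$, that admit a neutral mode with the same $c$.
3. **Unsteady drift.** $1/\mu_U$ is the infimum of $\|w\|_\infty$ over drifts $w(t,x,y,z)$ for which some finite-energy solution does not tend to zero in $L^2$.
4. **Global full-block.** $1/\mu_G$ is the infimum of $\|\Delta_1\|$ over bounded $\Delta_1:L^2(\Omega)^3\to L^2(\Omega)$ that admit a neutral mode.

Throughout, $\|\cdot\|$ is the $L^2$ norm or its induced norm, $\nu$ is sufficiently small, and
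$$
\delta=\nu^{1/3},\qquad \Lambda=\log(1/\delta).
$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\nu$, the wavenumbers and the frequency.

Consider a mode $e^{st+ikx+ilz}$ with $K=(k^2+l^2)^{1/2}>0$. A prime denotes $\partial_y$, and $|\nabla\phi|^2=|\phi'|^2+K^2|\phi|^2$. Define
$$
a=\frac{ku_1+lu_3}{K},\qquad v=u_2,\qquad b=\frac{ku_3-lu_1}{K},\qquad \mathcal A=s+iky+\nu K^2-\nu\partial_y^2,
$$
and rotate $f$ to $(f_a,f_v,f_b)$ in the same way. Then (1) becomes
$$
\mathcal Aa+\tfrac kKv+iKp=f_a,\qquad \mathcal Av+p'=f_v,\qquad iKa+v'=0, \tag{3}
$$
$$
\mathcal Ab-\tfrac lKv=f_b. \tag{4}
$$
For $\Re s\ge0$, $\mathcal A^{-1}$ denotes the inverse with Dirichlet conditions.

## 3 Frequency Response Estimates

### 3.1 Lift-up

The first lemma is an SSV analogue of Squire's theorem [13].

**Lemma 3.1.** *Let $K>0$, $s=i\omega$, and let $\mu^{\rm pl}$ be the SSV of the planar system (3) with uncertainty $I_2\otimes\Delta_1$. Then*
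$$
\mu_{k,l}(\omega)=\max\{\mu^{\rm pl},\ \|\nabla\mathcal A^{-1}\|\}.
$$

*Proof.* The same $\Delta_1$ acts on every component, so (2) gives $f_a=\Delta_1\nabla a$, $f_v=\Delta_1\nabla v$ and $f_b=\Delta_1\nabla b$. A nonzero solution therefore has either $(a,v)\neq0$ solving the planar loop, or $b\neq0$ in the kernel of $\mathcal A-\Delta_1\nabla$.

Conversely, such a kernel element gives a solution with $a=v=0$. If the kernel is trivial, the Fredholm alternative lets us solve (4), so every planar solution extends to a full one. Finally, the SSV of the scalar loop with one full-block is $\|\nabla\mathcal A^{-1}\|$. ∎

**Remark 3.1.** This proof holds for every $\nu>0$, all real wavenumbers and any smooth parallel base flow. The lift-up term in (4) never contributes. For rank-one operators this agrees with [4]: if the input lies in the $(a,v)$ components and the output in the $b$ component, then the matrix $Z$ of [4] is zero.

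When $k=0$, the *roll* $(u_2,u_3)$ solves a Stokes problem and the *streak* is $u_1=\mathcal A^{-1}(f_1-u_2)$. Write $u^{\rm lift}=-e_1\mathcal A^{-1}u_2$.

**Lemma 3.2.** *For $k=0$ and $s=i\omega$,*
$$
\|\nabla(u-u^{\rm lift})\|\le\frac{2}{\pi\nu}\|f\|,\qquad \|\nabla u^{\rm lift}\|\lesssim\nu^{-2}\|(f_2,f_3)\|.
$$
*If $|\omega|\ge\delta$, then also $\|\nabla u^{\rm lift}\|\le\nu^{-1}\|f\|$.*

*Proof.* Let $\theta$ solve either the Stokes or the heat problem with forcing $g$. Pairing with $\bar\theta$ gives $\nu\|\nabla\theta\|^2\le\|g\|\|\theta\|$ and $|\omega|\|\theta\|\le\|g\|$. Also $\|\theta\|\le(2/\pi)\|\nabla\theta\|$. Apply these inequalities first to the roll and then to the streak. ∎

### 3.2 Nonzero streamwise wavenumbers

Let $k\ge1$ and $\Re s\ge0$. Negative $k$ follows by conjugation. Define
$$
d_0=\delta k^{2/3},\qquad d=d_0+\nu K^2,\qquad m(y)=|ky+\Im s|+\Re s+d.
$$

**Lemma 3.3.** *If $\mathcal A\theta=g$ with homogeneous Dirichlet or Neumann conditions, then $\|m\theta\|\lesssim\|g\|$. Moreover,*
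$$
\|\mathcal A^{-1}g\|\lesssim\|g/m\|,\qquad \|m^{1/2}\mathcal A^{-1}g\|\lesssim\|m^{-1/2}g\|.
$$

*Proof.* Put $N_1=d_0\|\theta\|$, $N_2=\|(ky+\Im s)\theta\|$ and $N_3=(\nu d_0)^{1/2}\|\theta'\|$. The real part of the pairing with $\bar\theta$ gives
$$
(\Re s+\nu K^2)\|\theta\|\le\|g\|,\qquad N_3^2\le\|g\|N_1.
$$
The imaginary part of the pairing with $(ky+\Im s)\bar\theta$ gives $N_2^2\le\|g\|N_2+N_1N_3$.

The set $\{|ky+\Im s|<d_0\}$ is an interval of length at most $2d_0/k\le2\delta$. Comparing $\theta$ there with its translate by $\pm2d_0/k$ gives $N_1\lesssim N_2+N_3$. Hence $N_1\lesssim\|g\|+N_3$, and so $N_1+N_2+N_3\lesssim\|g\|$.

This proves the first bound. The second follows by transposition, since $\mathcal A^{-1}$ is complex symmetric. The third follows by interpolation. ∎

Let $\ell_\pm=(\nu/m(\pm1))^{1/2}$. Note that $\ell_\pm\le d_0/k\le\delta$ and $K\ell_\pm\le1$.

**Lemma 3.4.** *For each $g\in L^2$ there is $h$ with $h''=K^2h$ such that $\mathcal A^{-1}(g+h)\in H_0^2$ and, for an absolute constant $c_0>0$,*
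$$
|h(1)|+|h(-1)|\lesssim\sum_\pm\ell_\pm^{-1}\int|g|\,e^{-c_0(1\mp y)/\ell_\pm}\,dy.
$$

*Proof.* Let $A_0(\xi)=\int_{e^{i\pi/6}\xi}^\infty\mathrm{Ai}(\tau)\,d\tau$. We use the following known fact ([10]; [7, Lemmas 8.1 and 8.2]). On $\Im\xi\le0$, the function $A_0$ has no zeros and
$$
|A_0'/A_0|\lesssim(1+|\xi|)^{1/2},\qquad -\Re(A_0'/A_0)\gtrsim(1+|\xi|)^{1/2}. \tag{5}
$$
Set $\eta=1+y$ and
$$
\xi=-\frac{i(s-ik+\nu K^2)}{d_0},\qquad F(\eta)=\frac{A_0(\xi+k\eta/d_0)}{A_0(\xi)},\qquad \psi_-=-F'.
$$
Airy's equation gives $\mathcal A\psi_-=0$. Also $(k/d_0)(1+|\xi|)^{1/2}\asymp1/\ell_-$, and $|\xi+\tau|\ge|\xi|/8$ on at least half of any interval $0\le\tau\le T$. Integrating (5) therefore gives, for small $c_0$ and all $\eta\ge0$,
$$
|F|\le e^{-c_0\eta/\ell_-},\qquad |\psi_-|\lesssim\ell_-^{-1}e^{-c_0\eta/\ell_-}.
$$
Consequently,
$$
\Big|\int_0^\infty\psi_-e^{-K\eta}d\eta\Big|=\Big|1-K\int_0^\infty Fe^{-K\eta}d\eta\Big|\ge\frac{c_0}{c_0+K\ell_-}\gtrsim1.
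$$
Reflection and conjugation give a solution $\psi_+$ with the same properties at $y=1$.

Let $h_\pm=\sinh(K(1\pm y))/\sinh2K$. Then $0\le h_+\le\eta/2$ and $h_-=e^{-K\eta}-e^{-2K}h_+$. Thus the $2\times2$ matrix $(\int_{-1}^1\psi_ih_j)$ has diagonal entries bounded away from zero and off-diagonal entries $O(\delta)$. We can therefore choose $h\in\operatorname{span}(h_\pm)$, with the stated bound, so that $\int(g+h)\psi_\pm=0$.

For $\phi=\mathcal A^{-1}(g+h)$, integration by parts gives $[\phi'\psi_\pm]_{-1}^1=0$. The boundary values of $\psi_+$ and $\psi_-$ are linearly independent, by uniqueness for the Dirichlet problem. Hence $\phi'(\pm1)=0$. ∎

**Lemma 3.5.** *For $k\ne0$ and $\Re s\ge0$, the system (3)–(4) is uniquely solvable, and*
$$
\delta^2\|u\|+\delta^3\|\nabla u\|\lesssim\|f\|, \tag{6}
$$
$$
\|\nabla(a,v)\|\lesssim\nu^{-11/12}\|f\|. \tag{7}
$$
*If $s=i(\omega-kc)$ with $c\in\mathbb R$ and $|\omega|\le\delta$, and $m_c=\delta+\min(1,|y-c|)$, then uniformly in $c$,*
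$$
\delta^2\|\nabla u\|+(\delta/\Lambda)^{1/2}\|m_c^{1/2}u\|\lesssim\|f/m_c\|. \tag{8}
$$

*Proof.* By the Fredholm alternative it suffices to prove the bounds. Let $\zeta=v''-K^2v$, where $v\in H_0^2$. Eliminating $a$ and $p$ from (3) gives $\mathcal A\zeta=-iKf_a'-K^2f_v$. Thus
$$
\int\zeta\,\mathcal A\phi=K\int(if_a\phi'-Kf_v\phi)\quad(\phi\in H_0^2),\qquad \int\zeta h=0\quad(h''=K^2h). \tag{9}
$$

*A scalar estimate.* Let $q\in H^1$ and $\phi=\mathcal A^{-1}q$. We have $\|q\|_\infty\lesssim K^{-1/2}\|\nabla q\|$ and $\|1/m\|\lesssim(kd)^{-1/2}$. Also $\mathcal A\phi'=q'-ik\phi$. If $\phi'$ satisfies Dirichlet or Neumann conditions, Lemma 3.3 gives
$$
\|\phi\|\lesssim(kKd)^{-1/2}\|\nabla q\|,\qquad \|m\nabla\phi\|\lesssim\gamma\|\nabla q\|,\qquad \gamma:=1+\Big(\frac{k}{Kd}\Big)^{1/2}\lesssim\delta^{-1/2}. \tag{10}
$$

*The planar part.* Put $N=\|f/m\|$. Apply Lemma 3.4 to $g=\bar v$, and set $q=\bar v+h$ and $\phi=\mathcal A^{-1}q$. Since $|h(\pm1)|\lesssim\|v\|_\infty$ and $\|\nabla h_\pm\|\lesssim K^{1/2}$, we have $\|\nabla q\|\lesssim\|\nabla v\|$. By (9), $\|\nabla v\|^2=-\int\zeta q\le KN\|m\nabla\phi\|$. Hence
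$$
\|(a,v)\|=K^{-1}\|\nabla v\|\lesssim\gamma N. \tag{11}
$$

Write $b=b_0+(l/K)b_1$, with $b_0=\mathcal A^{-1}f_b$ and $b_1=\mathcal A^{-1}v$. The vector $V=(a,v,b_0)$ satisfies $\|V\|\lesssim\delta^{-1/2}N$. Its energy inequality $\nu\|\nabla V\|^2\le\|f\|\|V\|+\|V\|^2$ gives
$$
\|\nabla V\|\lesssim\delta^{-2}N+\delta^{-3/2}\|f\|.
$$

*The lift-up part.* Since $b_1=v=0$ at the walls, $b_1''=0$ there. So (10) applies with $q=v$. Using (11), $K/d\le(\nu d)^{-1/2}\le\delta^{-2}$ and $k/d^2\le\delta^{-2}$, we get
$$
\|b_1\|\lesssim\big((K/d)^{1/2}+1/d\big)N\lesssim\delta^{-1}N,\qquad \|\nabla b_1\|\lesssim\frac{K\gamma^2}{d}N\lesssim\delta^{-2}N.
$$
Since $N\le\|f\|/\delta$, this proves (6).

Under the assumptions of (8), $m\ge m_c/2$ and $m_c\le2$. It only remains to show that $\|m^{1/2}b_1\|\lesssim(\Lambda/\delta)^{1/2}N$. By Lemma 3.3 it suffices to bound $\|m^{-1/2}v\|$.

- If $Kd\ge k$, then $\gamma\le2$ and $\|m^{-1/2}v\|\lesssim\delta^{-1/2}N$.
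- If $Kd<k$, then $d<1$ and $k<\delta^{-3/2}$, so $\int m^{-1}\lesssim\Lambda/k$. By (11), $\|v\|_\infty\lesssim(k/d)^{1/2}N$, which gives the bound.

*Proof of (7).* Apply Lemma 3.4 to $g=\bar\zeta$, and again set $q=g+h$ and $\phi=\mathcal A^{-1}q$. With $\ell=\min\ell_\pm$ and $m_*=\min m\ge\delta$,
$$
\|q\|\lesssim(K\ell)^{-1/2}\|\zeta\|,\qquad \nu\|\nabla\phi\|^2\le\|q\|\|\phi\|\lesssim\|q\|^2/m_*.
$$
By (9), $\|\zeta\|^2\le K\|f\|\|\nabla\phi\|$. Also $(K\ell)^{-2}\lesssim(1+m_*)/\nu$, because $m(\pm1)\le m_*+2k$. Therefore
$$
\|\nabla(a,v)\|=\|\zeta\|/K\lesssim\nu^{-3/4}m_*^{-1/2}(1+m_*)^{1/4}\|f\|\lesssim\nu^{-11/12}\|f\|.\qquad∎
$$

For fields on $\Omega$, let $L_y^p$ mean $L^p$ in $y$ with values in $L^2(\mathbb T^2)$. Define $\|f\|_c=\delta^{1/2}\|f/m_c\|$. Then
$$
\|f\|_c\lesssim\|f\|_{L_y^\infty},\qquad \|f\|_c\le\delta^{-1/2}\|f\|. \tag{12}
$$
A tilde will denote the part of a field with $k\ne0$. Sum (8) over Fourier modes and use $\int m_c^{-1}\lesssim\Lambda$. For responses $e^{i\omega t}\hat u(x-ct,y,z)$ with $|\omega|\le\delta$, this gives
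$$
\|\nabla\tilde u\|\lesssim\delta^{-5/2}\|f\|_c,\qquad \|\tilde u\|_{L_y^1}\lesssim\delta^{-1}\Lambda\|f\|_c. \tag{13}
$$

### 3.3 The two halves of the feedback loop

In this subsection $l=1$, and velocities and forces are written as $(u_1,u_2,iu_3)e^{iz}$ and $(f_1,f_2,if_3)e^{iz}$. With this convention, (1) has real coefficients as a system in $(t,x,y)$. Define
$$
\Theta(Y)=\int_0^\infty e^{-\tau^3/3-iY\tau}d\tau,\qquad \alpha(g)=\int g\,\Theta'\,dY,\qquad \beta(g)=\int\bar g\,\Theta\,dY.
$$
Integration by parts gives $-\Theta''+iY\Theta=1$. It also gives $\Theta^{(j)}=O((1+|Y|)^{-1-j})$, and $\Theta=1/(iY)+O(Y^{-2})$ for large $|Y|$. Let $\Gamma$ be the Dirichlet Green function of $2-\partial_y^2$.

**Lemma 3.6.** *Let $c$ lie in a fixed compact subset of $(-1,1)$, and let $\chi\in C_c^\infty(-1,1)$ equal one near that set. Let $|g|\le1$ be supported in $|Y|\le\delta^{-1/2}$, and put*
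$$
g_c(y)=g\big((y-c)/\delta\big),\qquad \Theta_c(y)=\delta^{-1}\Theta\big((y-c)/\delta\big).
$$
*Take $k=l=1$, $s=-ic$ and $f=g_c\sigma e_1$ with $\|\sigma\|_{W^{1,\infty}}\le1$. Then*
$$
\|u_2\|+\Big\|u_3+\frac{\Gamma(c,c)\,\alpha(g)\,\sigma(c)}{2\delta}\,\chi\Theta_c\Big\|\lesssim\delta^{-1}.
$$

*Proof.* We have $\mathcal A(\chi\Theta_c)=\chi+e$, where $e=\nu(2\chi\Theta_c-2\chi'\Theta_c'-\chi''\Theta_c)$ satisfies $\|e/m\|+\|e'\|\lesssim1$. For $q\in H^1$, put $r=\mathcal A^{-1}q-q(c)\chi\Theta_c$. The function $q-q(c)\chi$ vanishes at $c$, so Hardy's inequality and Lemma 3.3 give $\|r\|\lesssim\|q\|_{H^1}$. If $\mathcal A^{-1}q\in H_0^2$, differentiating the equation for $r$ also gives $\|mr'\|\lesssim\|q\|_{H^1}$.

First take $q=\Gamma(\cdot,c)+h$, with $h$ from Lemma 3.4. Here $h=O(\delta)$, since $\Gamma(\cdot,c)$ is Lipschitz and vanishes at the walls. Note that $\|f/m\|\lesssim\delta^{-1/2}$ and $\int|y-c||\Theta_c'|\lesssim\Lambda$. By (9),
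$$
v(c)=-\int\zeta q=-i\int g_c\sigma\,(\mathcal A^{-1}q)'=-i\delta^{-1}\Gamma(c,c)\alpha(g)\sigma(c)+O(\delta^{-1/2}).
$$

Next take $q=v$. By (11), $\|v\|_{H^1}+\|a\|+\|b_0\|\lesssim\delta^{-1}$. Hence, with errors in $L^2$,
$$
iu_3=\frac{a+b_0}{\sqrt2}+\frac{b_1}{2}=\frac{v(c)}2\chi\Theta_c+O(\delta^{-1}).
$$
Since $\|\Theta_c\|\lesssim\delta^{-1/2}$, the result follows. ∎

Now take $k=s=0$. Eliminating the pressure gives $u^{\rm lift}=\nu^{-2}(Gf)e_1$, where
$$
Gf=-(1-\partial_y^2)^{-1}v,\qquad (1-\partial_y^2)^2v=f_2-f_3',\qquad v\in H_0^2.
$$
Let $\mathcal Y=H^2\cap H_0^1(-1,1)$. If $\phi\in H_0^2$ solves $(1-\partial_y^2)^2\phi=\psi\in L^2$, then $\int v\psi=\int(f_2\phi+f_3\phi')$ and $\|\phi\|_{H^4}\lesssim\|\psi\|$. Thus
$$
\|Gf\|_{\mathcal Y}\lesssim\sup\Big\{\Big|\int(f_2\phi_2+f_3\phi_3)\Big|:\ \|\phi_j\|_{W^{1,\infty}}\le1\Big\}. \tag{14}
$$
Let $\Phi_c\in\mathcal Y$ be the image under $G$ of a unit point force $e_3$ at $y=c$. By (14), $\Phi_c$ is Lipschitz in $c$.

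**Lemma 3.7.** *There is $c\in(-1,1)$ with $\Phi_c(c)\ne0$.*

*Proof.* Let $\psi_c$ be the Dirichlet Green function of $1-\partial_y^2$ with pole $c$, and let $\phi_c$ be the corresponding solution $\phi$ above. Then $\Phi_c(c)=-\phi_c'(c)$. As $c\downarrow-1$, the function $\psi_c/(1+c)$ tends in $L^2$ to $\psi_*=\sinh(1-y)/\sinh2$. Hence $\phi_c'(c)/(1+c)^2\to\phi_*''(-1)$, where $\phi_*$ corresponds to $\psi_*$.

Choose a real $\theta\ne0$ with $(1-\partial_y^2)^2\theta=0$ and $\theta(-1)=\theta(1)=\theta'(1)=0$. Such an exponential polynomial has at most three real zeros, counted with multiplicity. So $\theta$ has one sign on $(-1,1)$. Integration by parts gives $\theta'(-1)\phi_*''(-1)=\int\theta\psi_*\ne0$. ∎

## 4 Repeated Uncertainty in Plane Couette Flow (Main Result)

**Theorem 4.1.** *Consider (1) on $\Omega=\mathbb T\times(-1,1)\times\mathbb T$. There is $Re_0$ such that, for all $Re\ge Re_0$,*
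$$
\mu_F=\frac2\pi Re,\qquad \mu_T\asymp Re^{7/6}(\log Re)^{1/2},\qquad \mu_U\asymp Re^{4/3},\qquad \mu_G\asymp Re^{3/2}.
$$
*The lower bounds for $\mu_T$ and $\mu_U$ are realized by smooth, time-periodic, spanwise drifts that vanish near the walls.*

*Proof.* We first compute $\mu_F$, then prove the three upper bounds, and then the three lower bounds.

**(i) $\mu_F=2/(\pi\nu)$.** Let $k\ne0$. Lemma 3.3 and the energy inequality give $\|\nabla\mathcal A^{-1}\|\lesssim\nu^{-2/3}$. By Lemma 3.1 and (7), $\mu_{k,l}(\omega)\lesssim\nu^{-11/12}$.

For $k=0$ and $l\neq0$, Lemmas 3.1 and 3.2 give $\mu_{0,l}(\omega)\le2/(\pi\nu)$. For $k=l=0$ we have $u_2=0$, so $\mu_{0,0}(\omega)=\|\partial_y(i\omega-\nu\partial_y^2)^{-1}\|$. Its maximum is $2/(\pi\nu)$, attained at $\omega=0$.

**(ii) $\mu_T\lesssim\nu^{-7/6}\Lambda^{1/2}$.** Let $u$ be a neutral mode for a traveling drift with $\varepsilon=\|w\|_\infty$. We may assume that $\varepsilon/\nu$ is small. If $|\omega|\ge\delta$, then Lemma 3.2 and (6) give $\|\nabla u\|\lesssim\varepsilon\nu^{-1}\|\nabla u\|$, which is impossible. So $|\omega|\le\delta$.

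Write $u=\sigma e_1+\rho+\tilde u$, where the streak $\sigma$ and the roll $\rho$ are independent of $x$. The roll equation gives $\nu\|\nabla\rho\|\lesssim\varepsilon(\|\nabla\rho\|+\|\nabla\tilde u\|)$. Hence $\|\nabla\rho\|\lesssim\|\nabla\tilde u\|$.

Let $\phi(y,z)$ solve the adjoint Stokes problem with forcing $\rho$. The Stokes operator is positive and self-adjoint, so uniformly in $\omega$,
$$
\|\nabla\phi\|_{L_y^\infty}\lesssim\|\phi\|_{H^2}\lesssim\nu^{-1}\|\rho\|.
$$
Since $w$ is divergence-free and $\phi_1=0$,
$$
\|\rho\|^2=\Big|\int(w\cdot\nabla\bar\phi)\cdot(\rho+\tilde u)\Big|\lesssim\varepsilon\nu^{-1}\|\rho\|\big(\|\rho\|+\|\tilde u\|_{L_y^1}\big).
$$
Thus $\|\rho\|\lesssim\varepsilon\nu^{-1}\|\tilde u\|_{L_y^1}$. The streak equation gives $\nu\|\sigma\|_{H^2}\lesssim\|\rho\|+\varepsilon\|\nabla u\|$, and so
$$
\|\nabla\sigma\|_{L_y^\infty}\lesssim\|\sigma\|_{H^2}\lesssim\varepsilon\nu^{-2}\|\tilde u\|_{L_y^1}+\|\nabla\tilde u\|.
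$$
Now apply (12) and (13) to $f=-w\cdot\nabla u$:
$$
\|f\|_c\lesssim\varepsilon\|\nabla\sigma\|_{L_y^\infty}+\varepsilon\delta^{-1/2}\|\nabla\tilde u\|\lesssim\big(\varepsilon^2\delta^{-7}\Lambda+\varepsilon\delta^{-3}\big)\|f\|_c.
$$
Since $u\ne0$ forces $f\neq0$, we conclude that $\varepsilon\gtrsim\delta^{7/2}\Lambda^{-1/2}$.

**(iii) $\mu_U\lesssim\nu^{-4/3}$.** With $f=0$, equation (1) generates an analytic semigroup with compact resolvent. There is no eigenvalue with $\Re s\ge0$, by Lemma 3.5 for $k\neq0$ and by the roll and streak energy identities for $k=0$. So the semigroup is exponentially stable.

Let $w$ be an unsteady drift with $\varepsilon=\|w\|_\infty$ and $\varepsilon/\nu$ small. Decompose a finite-energy solution as in (ii), and take norms in $L^2((0,T)\times\Omega)$. Let $C$ denote constants that may depend on $\nu$ and $u(0)$ but not on $T$. Plancherel's theorem and (6), applied to the forcing truncated at time $T$, give
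$$
\delta^2\|\tilde u\|+\delta^3\|\nabla\tilde u\|\lesssim\varepsilon\|\nabla u\|+C.
$$
The roll and streak energy identities, with the same integration by parts as in (ii), give
$$
\nu\|\nabla\rho\|\lesssim\varepsilon(\|\rho\|+\|\tilde u\|)+C,\qquad \nu\|\nabla\sigma\|\lesssim\|\rho\|+\varepsilon\|\nabla u\|+C.
$$
Together these yield $\|\nabla u\|\lesssim(\varepsilon^2\delta^{-8}+\varepsilon\delta^{-3})\|\nabla u\|+C$.

If $\varepsilon$ is at most a small multiple of $\delta^4$, then $\|\nabla u\|$ is bounded independently of $T$. The energy $\mathcal E(t)=\int_\Omega|u|^2$ is then integrable in time and satisfies $\mathcal E'\le\mathcal E$. Hence $\mathcal E(t)\to0$.

**(iv) $\mu_G\lesssim\nu^{-3/2}$.** Let $D=\operatorname{diag}(\nu^{1/2},1,1)$ act on components. Lemma 3.2 and (6) give $\|\nabla Du\|\lesssim\nu^{-3/2}\|Df\|$ at every frequency and wavenumber. On the other hand, (2) gives $\|Df\|\le\|\Delta_1\|\|\nabla Du\|$. A neutral mode therefore requires $\|\Delta_1\|\gtrsim\nu^{3/2}$.

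**(v) Lower bounds for $\mu_T$ and $\mu_U$.** We use the convention of Section 3.3 and fix $c$ as in Lemma 3.7.

*The drift.* Choose $g^0\in C_c^\infty(-1,1)$ with $|g^0|\le1$ and $\alpha_0=\alpha(g^0)>0$. For large $L$, choose $g^1\in C_c^\infty(\sqrt L,L)$ with $0\le g^1\le1$ and $g^1=1$ on $[2\sqrt L,L/2]$. For $g=g^0\pm ig^1$,
$$
\alpha=\alpha_0+O(L^{-1/2}),\qquad \beta=\mp\tfrac12\log L+O(1).
$$
Choose the sign so that $\Re(\alpha\beta)\Phi_c(c)$ is positive. It then has order $\log L$. Define
$$
W=\sum_{j=1}^n2\Re\big(g_{c_j}(y)\,e^{i(x-c_jt)}\big)
$$
in one of two ways.

- **Traveling case.** Take $n=1$, $c_1=c$, $\eta=0$ and $L=\delta^{-1/2}$. Fields are functions of $(x-ct,y)$, with norm $\|\cdot\|_c$.
- **Unsteady case.** Fix a large $L$ and a small $\eta>0$, both independent of $\nu$. Let the $c_j$ be the points of $2L\delta\mathbb Z\cap[c,c+\eta]$, so that $n\asymp\delta^{-1}$. Fields are time-periodic with frequencies in $2L\delta\mathbb Z$, with the time-averaged $L^2$ norm.

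The layers have disjoint supports, so $|W|\le2$. In either case, let $\mathcal X$ be the space of such fields with only even wavenumbers $k$. We identify $\sigma\in\mathcal Y$ with $\sigma e_1\in\mathcal X$. This inclusion is bounded uniformly in $\nu$.

The field $w=\pm\varepsilon We_3$ is a drift, and $w\cdot\nabla u=\pm i\varepsilon Wu$. Let $R:f\mapsto u$ be the solution operator of (1), and put $B=RW$. Since $I+\varepsilon^2B^2=(I+i\varepsilon B)(I-i\varepsilon B)$, it suffices to find a nonzero element of $\ker(I+\varepsilon^2B^2)$. One of the two drifts then has a nonzero periodic solution, which in the traveling case is a neutral mode.

*Reduction to streaks.* Let $P$ be the average over $t$ and $x$. On $\mathcal X$,
$$
B^2=\nu^{-2}S+E,\qquad S=GPWRW,\qquad E=(R-\nu^{-2}GP)WRW.
$$
Multiplication by $W$ maps even wavenumbers to odd ones, so the inner $R$ acts only on $k\ne0$. Every nonzero frequency that occurs with $k=0$ has modulus at least $\delta$. Hence Lemma 3.2 and (6) show that $R-\nu^{-2}GP$ has norm $O(\nu^{-1})$ on $L^2$. Define
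$$
\kappa=n\delta^{-1}\Gamma(c,c)\,\Re(\alpha\beta)\,\Phi_c(c)>0.
$$

In the traveling case, $\kappa\asymp\delta^{-1}\Lambda$, and (12)–(14) give $\|S\|_{\mathcal X\to\mathcal Y}\lesssim\kappa$ and $\|E\|_{\mathcal X\to\mathcal X}\lesssim\delta^{-6}$. In the unsteady case, $\kappa\asymp\delta^{-2}$, and (6) and (14) give $\|S\|_{\mathcal X\to\mathcal Y}\lesssim\kappa$ and $\|E\|_{\mathcal X\to\mathcal X}\lesssim\delta^{-5}$. The constants here may depend on the fixed $L$ and $\eta$. In both cases,
$$
\|E\|_{\mathcal X\to\mathcal X}=o(\kappa\nu^{-2})\qquad\text{as }\nu\to0. \tag{15}
$$

*The loop is nearly rank-one.* Let $\sigma\in\mathcal Y$ be real with unit norm. Let $u^{(j)}$ be the response in Lemma 3.6 at $c_j$. Different layers have different frequencies, so
$$
PWRW\sigma=\sum_j2\Re\big(\bar g_{c_j}u^{(j)}\big).
$$
We have $\|g_{c_j}\|\lesssim\delta^{1/4}$. Also, for $\|\phi\|_{W^{1,\infty}}\le1$,
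$$
\int\bar g_{c_j}\Theta_{c_j}\phi\,dy=\beta\,\phi(c_j)+O(\delta^{1/2}).
$$
Lemma 3.6 and (14) therefore give, with errors in $\mathcal Y$,
$$
S\sigma=-\delta^{-1}\Re(\alpha\beta)\sum_j\Gamma(c_j,c_j)\,\sigma(c_j)\,\Phi_{c_j}+O(n\delta^{-3/4}).
$$
Each summand is Lipschitz in $c_j$. With $\Psi=\Phi_c/\Phi_c(c)$, it follows that
$$
\kappa^{-1}S\sigma=-\sigma(c)\Psi+O(\eta+\delta^{1/4}), \tag{16}
$$
where the constant does not depend on $\eta$.

*Closing the loop.* Put $\varepsilon^2=\theta\nu^2/\kappa$ with $\theta\in[1/2,2]$, and seek $u=(I+\varepsilon^2E)^{-1}\sigma$ with $\sigma\in\mathcal Y$. The equation $(I+\varepsilon^2B^2)u=0$ becomes
$$
\sigma=-\theta\kappa^{-1}S(I+\varepsilon^2E)^{-1}\sigma=\theta\,\sigma(c)\Psi+E_\theta\sigma.
$$
The operator $E_\theta$ on $\mathcal Y$ is real and continuous in $\theta$. By (15) and (16), its norm is $O(\eta)+o(1)$.

Let $\sigma_\theta=(I-E_\theta)^{-1}\Psi$. For small $\eta$ and then small $\nu$, the number $\sigma_\theta(c)$ is real and within $1/4$ of one. The intermediate value theorem gives $\theta$ with $\theta\sigma_\theta(c)=1$, and this $\sigma_\theta$ is a nonzero solution.

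The amplitude is $\varepsilon\asymp\nu\kappa^{-1/2}$. This has order $\nu^{7/6}\Lambda^{-1/2}$ in the traveling case and $\nu^{4/3}$ in the unsteady case.

**(vi) $\mu_G\gtrsim\nu^{-3/2}$.** Take $c=\omega=0$. Let $F_0$ and $F_1$ be the unit multiples in $L^2(\Omega)$ of $ye^{iz}$ and $g^0(y/\delta)e^{i(x+z)}$.

Let $u=R(F_1e_1)$. Before normalization of $F_1$, Lemma 3.6 shows that the profile $\delta^2u_3(\delta Y)$ converges in $L^2(-1,1)$ to a nonzero multiple of $\Theta$. Since $\Theta$ is not constant, Poincaré's inequality gives $\|u_3'\|\gtrsim\delta^{-5/2}$. The forcing profile has norm of order $\delta^{1/2}$. Thus, after normalization, $\|\nabla u_3\|\gtrsim\nu^{-1}$.

Let $\lambda_1$ be the inner product with $\nabla u_3/\|\nabla u_3\|$. Let $\lambda_0$ be the inner product with the normalized gradient of $G(ye_3)e^{iz}$, which is nonzero. Define $3\times3$ matrices
$$
(M_r)_{ij}=\lambda_r\big(\nabla[R(F_re_j)]_i\big),\qquad r=0,1.
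$$
By Lemma 3.2, $M_0=\nu^{-2}e_1q^{\mathrm T}+O(\nu^{-1})$, where $q=(0,q_2,q_3)$ is independent of $\nu$ and $q_3\ne0$. By (6), (7) and the choice of $\lambda_1$,
$$
M_1=O(\nu^{-1}),\qquad (M_1)_{21}=O(\nu^{-11/12}),\qquad |(M_1)_{31}|\gtrsim\nu^{-1}.
$$
Hence $|\operatorname{Tr}(M_1M_0)|\gtrsim\nu^{-3}$. So there are $\xi\ne0$ and $\varepsilon\in\mathbb C$ with $\varepsilon^2M_1M_0\xi=\xi$ and $|\varepsilon|\lesssim\nu^{3/2}$.

Set $\Delta_1=\varepsilon(F_1\lambda_0+F_0\lambda_1)$. The two Fourier modes are orthogonal, so $\|\Delta_1\|=|\varepsilon|$. The forcing $f=F_0\xi+\varepsilon F_1M_0\xi$ and its response satisfy (2), which gives a neutral mode. ∎

**Remark 4.1.** The Fourier-wise SSV with three independent blocks, as in [2], also has order $Re$ in this box. It is at least $\mu_F$. The upper bound follows from (6) for $k\ne0$, and from Lemma 3.2 with $D=\operatorname{diag}(\nu,1,1)$ for $k=0$.

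## 5 Results

### 5.1 The nonlinear equations

A bounded solution of the NSE solves (1) with the drift $w=u$. Theorem 4.1 therefore has the following consequence.

**Corollary 5.1.** *There is $c_1>0$ such that, for $Re\ge Re_0$, every Leray-Hopf perturbation $u$ of Couette flow on $\Omega$ with $\sup_{t\geq0}\|u(t)\|_\infty\le c_1Re^{-4/3}$ tends to zero in $L^2$.*

The hypothesis concerns the whole trajectory, and it involves no derivatives of $u$. By part (v), the exponent $4/3$ cannot be improved by any argument that uses only the amplitude and incompressibility of the advecting field.

### 5.2 Discussion

At large $Re$, the quantity $\mu_F$ is attained by the horizontally uniform mode, which does not feel the shear. There are smooth drifts of amplitude $O(Re^{-1/3})/\mu_F$ for which the linear model has a solution that does not decay. Thus a Fourier-wise full-block is not a conservative cover of advection once the advecting field may depend on $x$. The global full-block is conservative, by a factor of order $Re^{1/6}$ relative to unsteady drifts.

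The gap comes from the direction of lift-up. Lift-up is triangular at each wavenumber, so Lemma 3.1 removes it, but the triangularizing rotation changes with the wavenumber. An uncertainty that couples $(0,1)$ with $(1,1)$ passes through both lift-up terms in a single loop. The power $7/6$ is also the exponent of the wave amplitude in vortex-wave interaction theory [12].

The theorem has three limitations. The box is fixed, so arbitrarily long waves are excluded. The constants and $Re_0$ are not computed. Finally, the lower bounds concern the uncertain linear model, in which the drift need not equal the solution. They do not give nonlinear transition, and they are consistent with the stability of $H^2$ perturbations of size $c/Re$ proved in [8].

## 6 Conclusion

For plane Couette flow in a fixed periodic box at large $Re$, we found the exact Fourier-wise SSV with repeated complex full-block uncertainty. We also found the sharp order of the SSV for traveling drifts, unsteady drifts and global full-blocks. The margin against uncertain advection is set by the coupling between streaks and oblique critical layers, which a mode-by-mode calculation omits. The corresponding orders for long boxes and for curved base profiles are not determined here.
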